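# Adaptive Relative Karhunen-Loève Operator: One Extra Dimension Suffices for Gaussian Signal and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative Karhunen-Loève (K-L) operator is the best linear operator of rank $M$ for restoring a signal from a noisy observation. Its range is fixed before anything is observed. The error can be much smaller if one fixes only an orthonormal base and selects the elements spanning the range from the data.

We extend the relative K-L operator to this setting, for independent zero-mean Gaussian signal and noise in a real finite-dimensional space. When the mean dimension of the range is prescribed, we give the existence condition and the general form of the optimal operator. Our main result is an asymptotically sharp inequality between this optimum and the errors obtained with a fixed number of relative K-L components. It shows that $M+1$ such components are at least as accurate as $M$ components, on average, of any orthonormal base. Without noise, it gives the Mallat–Zeitouni conjecture up to one extra term, or up to a factor 6 in error, or up to a factor $1+1/M$ in retained energy. We prove the conjecture itself only when exactly one coefficient is discarded.

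## 1 Introduction

Let $\mathcal H$ be a real $N$-dimensional Hilbert space. Let a signal $f$ and a noise $n$ be independent zero-mean stochastic variables in $\mathcal H$, with correlation operators $R\ne0$ and $Q$. Only $g=f+n$ is observed. A relative K-L operator of degree $M$ is a linear operator $B$ which minimizes

$$E\|f-Bg\|^2\tag{1}$$

among those with an $M$-dimensional range. Theorem 1 of [1] states that it exists if and only if $N-L\ge M-K$, where $K$ and $L$ are the ranks of $R$ and $R+Q$. That theorem also gives its general form.

The solution has been extended to arbitrary reference signals [2], to two-sided matrix problems [3], [4], and to Hilbert–Schmidt operators [5]. In these works one range serves all observations.

A range which depends on the observation was discussed by Mallat and Zeitouni [6], for a Gaussian signal without noise. One fixes an orthonormal base and keeps the $M$ largest coefficients of each sample. They conjectured that the K-L base minimizes the mean square error, and proved this for $M=1$. A counterexample of van Handel, recorded in [6], shows that the decoupling step of their proof fails for $N=3$, $M=2$.

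Two comparisons are known for all spectra and all $M$. Litvak and Tikhomirov [7] proved that the error of the K-L base is within an unspecified universal factor of the optimum. Gao, Ji and Liu [8] proved that its retained energy is within a factor $1+(2\pi M)^{-1/2}+O(M^{-1})$ of the optimum.

We treat the problems of [1] and [6] together. From now on, **$f$ and $n$ are Gaussian**. Let $g'$ be a copy of $g$ independent of $(f,n)$. The operator may be chosen after looking at

$$h=\rho g+\sqrt{1-\rho^2}\,g',\qquad 0\le\rho\le1,\tag{2}$$

and it is evaluated by

$$J[B]=E\|f-B(h)g\|^2.\tag{3}$$

Its range must be spanned by elements of one fixed orthonormal base. For $\rho=0$ nothing is learned about $g$, and we recover the theorem of [1]. The case $\rho=1$, $Q=0$ contains the problem of [6].

We first find all minimizers when the mean dimension of the range is prescribed. We then show that one extra dimension pays both for using the relative K-L base and for holding the dimension constant. The same inequality gives the factor 6 in the theorem of [7], and improves the order $M^{-1/2}$ of [8] to $M^{-1}$.

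The lower bound by a threshold and majorization is the argument of [8]; see also [9] for the optimality of principal components under concave criteria. The new ingredient is a reverse Jensen inequality, Lemma 1. It treats all threshold levels together, whereas [8] estimates each level separately. Our conclusion resembles Szegedy's theorem that priority sampling with one extra sample matches threshold sampling [10], but we do not use that theorem.

Section 2 collects notation and known facts. Section 3 states the results. Sections 4, 5 and 6 prove them.

## 2 Mathematical preliminaries

We write $A^*$, $A^\dagger$, $\mathcal R(A)$ and $\mathcal N(A)$ for the adjoint, Moore–Penrose inverse, range and null space of $A$. We put $x_+=\max(x,0)$. The number of elements of a set $\Omega$ is $|\Omega|$.

Put

$$U=R+Q,\qquad B_1=RU^\dagger,\qquad S=RU^\dagger R,\qquad J_\infty=\operatorname{tr}R-\operatorname{tr}S.\tag{4}$$

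Since $\mathcal R(R)\subset\mathcal R(U)$, we have $B_1U=R$ and $\mathcal R(B_1)=\mathcal R(S)=\mathcal R(R)$. The variable $y=B_1g$ has correlation operator $S$.

Let $\lambda_1^2\ge\dots\ge\lambda_N^2$ be the eigenvalues of $S$, with $\lambda_i\ge0$. Exactly $K$ of them are positive. We call a corresponding orthonormal base of eigenelements $\{v_i\}$ a *relative K-L base*. These $\lambda_i$ and $v_i$ are the singular values and left singular elements of $R(U^{1/2})^\dagger$ used in [1]. For an index set $\Omega$, let $P_\Omega$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in\Omega\}$.

Let $\eta$ be a standard Gaussian variable, and put

$$Z=\rho^2\eta^2+1-\rho^2,\qquad \Lambda(x)=-\log\Pr(|\eta|>x)\quad(x\ge0).\tag{5}$$

The Gaussian tail is log-concave, so $\Lambda$ is increasing and convex, with $\Lambda(0)=0$. Hence $\Lambda(x)/x$ is nondecreasing.

The variable $h$ has correlation operator $U$. The variable $g-\rho h$ is independent of $h$ and has correlation operator $(1-\rho^2)U$. Therefore, for $e\in\mathcal H$,

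$$z(e):=E\big[\langle y,e\rangle^2\mid h\big]=\rho^2\langle B_1h,e\rangle^2+(1-\rho^2)\langle Se,e\rangle.\tag{6}$$

We call $z(e)$ the *score* of $e$. It is distributed as $\langle Se,e\rangle Z$. The scores $z_i=z(v_i)$ of a relative K-L base are independent.

We use two classical facts on majorization [11].

- *Weyl's theorem.* For an invertible matrix, the logarithms of the moduli of the eigenvalues are majorized by the logarithms of the singular values.
- *Karamata's inequality.* If $(a_i)$ is majorized by $(b_i)$ and $\phi$ is convex, then $\sum\phi(a_i)\le\sum\phi(b_i)$.

## 3 Adaptive relative K-L operator

Let $M$ be an integer with $1\le M\le N$.

**Definition 1.** An *adaptive operator* is a Borel family $B(h)$ of linear operators such that

$$\mathcal R(B(h))=\operatorname{span}\{e_i:i\in\Omega(h)\}$$

for some index set $\Omega(h)$ and some orthonormal base $\{e_i\}$ which does not depend on $h$. Its *mean degree* is $E\dim\mathcal R(B(h))$. An *adaptive relative K-L operator of mean degree $M$* is an adaptive operator which minimizes eq.(3) among those of mean degree $M$.

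The base is a part of the minimization. Every constant operator is an adaptive operator. Let $J_M^*$ be the infimum of $J[B]$ over adaptive operators of mean degree at most $M$.

We define a threshold $\tau$ as follows. If $M\ge K$, put $\tau=0$. If $M<K$ and $\rho=0$, put $\tau=\lambda_M^2$. If $M<K$ and $\rho>0$, let $\tau>0$ be the solution of $\sum_i\Pr(z_i>\tau)=M$.

**Theorem 1.** *For independent zero-mean Gaussian $f$ and $n$ and $0\le\rho\le1$,*

$$J_M^*=J_\infty+\int_0^\infty\Big(\sum_{i=1}^K\Pr(z_i>t)-M\Big)_+dt.\tag{7}$$

*An adaptive relative K-L operator of mean degree $M$ exists if and only if $\rho=1$ or $N-L\ge M-K$.*

*An adaptive operator $B$ of mean degree $M$ is such an operator if and only if, almost surely,*

$$B(h)g=P_{\Omega(h)}B_1g\tag{8}$$

*for some relative K-L base and some Borel index set satisfying*

$$\{i:z_i>\tau\}\subset\Omega(h)\subset\{i:z_i\ge\tau\},\qquad E|\Omega(h)|=\min(M,K).\tag{9}$$

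*For $\rho<1$, eq.(8) is equivalent to*

$$B(h)=P_{\Omega(h)}B_1+W(h)(I-UU^\dagger)\tag{10}$$

*almost surely, with some operator $W(h)$.*

For $\rho=0$ and constant $B$, these are the existence condition and the general form of [1]. The Gaussian assumption costs nothing in that case, because eq.(1) depends only on $R$ and $Q$.

The dimension in eq.(9) may fluctuate. To hold it constant, define $B^{(j)}(h)=P_{\Omega_j(h)}B_1$ for each integer $j\ge0$. Here $\Omega_j(h)$ indexes the $\min(j,K)$ largest of $z_1,\dots,z_K$, with ties broken by index. Put

$$J_j=J[B^{(j)}].$$

The following theorem is our main result.

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\frac{J_M+4J_{M+1}+J_{M+2}}6\ \le\ J_M^*\ \le\ J_M.\tag{11}$$

*The first inequality is asymptotically sharp. If $R=I$, $Q=0$, $\rho=1$, and $k\ge1$ is fixed, then as $N\to\infty$,*

$$\frac{2N^2}{\pi}J^*_{N-k}\to\frac{k^3}3,\qquad \frac{2N^2}{\pi}J_{N-k}\to\frac{k(k+1)(k+2)}3,\tag{12}$$

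*and for $M=N-k$ the ratio of its two sides tends to 1.*

In the example of eq.(12), the constant relative K-L operator of degree $N-k$ has error $k$. Thus adaptation can reduce the error by an unbounded factor.

**Corollary 1.** *Under the same assumptions, every adaptive operator $B$ of mean degree at most $M$ satisfies*

$$J_{M+1}\le J[B],\tag{13}$$

$$J_M-J_\infty\le6\,(J[B]-J_\infty),\tag{14}$$

$$\operatorname{tr}R-J[B]\le\Big(1+\frac1M\Big)(\operatorname{tr}R-J_M).\tag{15}$$

For this class of operators, eq.(12) with $k=1$ shows that the factor 6 is best possible. The extra dimension in eq.(13) cannot be reduced either, even by using it only with a fixed probability $\theta<1$. Indeed, in the example of eq.(12),

$$\frac{(1-\theta)J_M+\theta J_{M+1}}{J_M^*}\to\frac{(k+1)(k+2-3\theta)}{k^2},$$

and the limit exceeds 1 for large $k$.

Taking $Q=0$ and $\rho=1$ gives the next corollary.

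**Corollary 2.** *Let $f$ be a zero-mean Gaussian variable in $\mathcal H$. Let $\mathcal E_M(e)$ be the mean square error when the $M$ coefficients of largest modulus in an orthonormal base $e$ are kept, with $\mathcal E_M=0$ for $M\ge N$. For a K-L base $v$ and every orthonormal base $e$,*

$$\mathcal E_{M+1}(v)\le\mathcal E_M(e),\qquad \mathcal E_M(v)\le6\,\mathcal E_M(e).$$

*The mean energy retained by $M$ terms of $e$ is at most $1+1/M$ times that retained by $M$ terms of $v$.*

The conjecture of [6] is $\mathcal E_M(v)\le\mathcal E_M(e)$. The sharpness statements above do not contradict it, since they concern competitors whose dimension fluctuates. For $M=N-1$, where the factor 6 is approached, the loss disappears if the dimension is bounded for every observation.

**Theorem 3.** *Under the assumptions of Theorem 1, let $\rho=1$ and $N\ge2$. If an adaptive operator satisfies $\dim\mathcal R(B(h))\le N-1$ for all $h$, then $J[B]\ge J_{N-1}$.*

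Together with the case $M=1$ of [6], this proves the Mallat–Zeitouni conjecture for $N\le3$. We do not prove it for $2\le M\le N-2$.

## 4 Proof of Theorem 1

Let $B$ be an adaptive operator with base $\{e_i\}$ and index set $\Omega=\Omega(h)$. Let $\Pi$ be the orthogonal projection onto $\mathcal R(B(h))$.

Since $B_1U=R$, the Gaussian variable $f-y$ is independent of $(g,h)$, and $E\|f-y\|^2=J_\infty$. With eq.(6), this gives

$$\begin{aligned}J[B]-J_\infty&=E\|y-B(h)g\|^2\\&=E\sum_{i\notin\Omega}z(e_i)+E\|\Pi y-B(h)g\|^2.\end{aligned}\tag{16}$$

For any Borel family of operators $C=C(h)$,

$$E\big[\|Cg\|^2\mid h\big]=\rho^2\|Ch\|^2+(1-\rho^2)\operatorname{tr}[CUC^*].$$

Almost surely $h\in\mathcal R(U)$. So for $\rho<1$ this expression vanishes if and only if $CU=0$. This proves the equivalence of eqs.(8) and (10).

**The case $M<K$.** Put $a_i=\langle Se_i,e_i\rangle$ and $\chi(a)=E\min(aZ,\tau)$. The function $\chi$ is concave. We have

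$$\sum_{i\notin\Omega}z(e_i)+\tau|\Omega|\ge\sum_i\min(z(e_i),\tau),\tag{17}$$

with equality if and only if $\{i:z(e_i)>\tau\}\subset\Omega\subset\{i:z(e_i)\ge\tau\}$. Jensen's inequality gives

$$\sum_i\chi(a_i)\ge\sum_{i,j}\langle e_i,v_j\rangle^2\chi(\lambda_j^2)=\sum_j\chi(\lambda_j^2).\tag{18}$$

Hence, if $E|\Omega|\le M$,

$$J[B]-J_\infty\ge\sum_j\chi(\lambda_j^2)-M\tau=\int_0^\tau\Big(\sum_j\Pr(z_j>t)-M\Big)dt.\tag{19}$$

By the definition of $\tau$, this is the integral in eq.(7).

Every operator satisfying eqs.(8) and (9) attains this bound. One such operator is $P_\Omega B_1$, with $\Omega=\{i:z_i>\tau\}$ for $\rho>0$ and $\Omega=\{1,\dots,M\}$ for $\rho=0$. Since $\Omega\subset\{1,\dots,K\}$, its range is $\operatorname{span}\{v_i:i\in\Omega\}$, and its mean degree is $M$. This proves eq.(7) and the existence.

Conversely, assume equality in eq.(19). Then $B(h)g=\Pi y$ almost surely, $E|\Omega|=M$, eq.(17) is almost surely an equality, and eq.(18) is an equality. It remains to replace $\{e_i\}$ by a relative K-L base.

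Put $\kappa=\tau/(1-\rho^2)$, with $\kappa=\infty$ for $\rho=1$. The function $\chi$ is constant on $[\kappa,\infty)$. For $\rho>0$, its derivative $E[Z\,\mathbf 1\{Z<\tau/a\}]$ is strictly decreasing on $(0,\kappa)$. For $\rho=0$, we have $\chi(a)=\min(a,\kappa)$.

Equality in eq.(18) means that, for each $i$, $\chi$ is affine on the convex hull of $\{\lambda_j^2:\langle e_i,v_j\rangle\ne0\}$. So this hull is a point, or it lies in $[\kappa,\infty)$, or $\rho=0$ and it lies in $[0,\kappa]$.

Let $\Omega_+=\{i:a_i>\kappa\}$. An element $e_i$ with $i\in\Omega_+$ involves only eigenvalues at least $\kappa$. Every other $e_i$ involves only eigenvalues at most $\kappa$. Therefore $\operatorname{span}\{e_i:i\in\Omega_+\}$ contains all eigenspaces above $\kappa$ and is orthogonal to all eigenspaces below $\kappa$. It is thus invariant under $S$. Its indices have scores greater than $\tau$, so $\Omega_+\subset\Omega$ almost surely.

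Let $\Omega_-$ consist of those $i\notin\Omega_+$ for which $e_i$ is not an eigenelement. For such an index, $\rho=0$ and $z(e_i)=a_i<\tau$, so $i\notin\Omega$ almost surely. The span of these elements is also invariant, because its orthogonal complement is invariant.

Replace the elements indexed by $\Omega_+$ and by $\Omega_-$ with orthonormal eigenelements of their respective spans. Almost surely, this does not change $\Pi$. The new scores are at least $\tau$ on $\Omega_+$ and at most $\tau$ on $\Omega_-$. After reordering, we obtain eqs.(8) and (9).

**The case $M\ge K$.** Choose $W$ of rank $M-K$ which vanishes on $\mathcal N(B_1)^\perp$ and has range in $\mathcal R(B_1)^\perp$. For $\varepsilon\ne0$, the constant operator $B_1+\varepsilon W$ has rank $M$. Its error tends to $J_\infty$ as $\varepsilon\to0$.

By eq.(16), the infimum is therefore $J_\infty$, which agrees with eq.(7). It is attained exactly when $B(h)g=B_1g$ almost surely. This is what eqs.(8) and (9) state for $\tau=0$.

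Let $\rho<1$. Eq.(10) bounds the rank of a minimizer by $K+N-L$, so $N-L\ge M-K$ is necessary. If this inequality holds, we can choose the above $W$ to vanish on $\mathcal R(U)$, because $\mathcal N(U)\subset\mathcal N(B_1)$. Then $B_1+W$ is a minimizer.

Let $\rho=1$, so that $h=g$. Almost surely $B_1g\ne0$. There is then an invertible operator $T(g)$, Borel in $g$, with $T(g)g=B_1g$. A positive multiple of a reflection or of the identity will do. Put $T(g)=I$ on the exceptional set. The operator $P_{\{1,\dots,M\}}T(g)$ has range $\operatorname{span}\{v_1,\dots,v_M\}$ and is a minimizer. ∎

## 5 Proof of Theorem 2

We need two lemmas. For nonnegative variables $X_1,\dots,X_K$, put

$$D(s)=|\{i:X_i\le s\}|,\qquad m(s)=ED(s).$$

Let $\mathcal C_K$ be the set of continuous, convex, nonincreasing functions on $[0,\infty)$ which vanish on $[K,\infty)$. The averaging operator

$$(\mathcal A\phi)(x)=\int_0^1\phi(x+u)\,du$$

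maps $\mathcal C_K$ into itself and commutes with shifts.

Jensen's inequality gives $E\phi(D(s))\ge\phi(m(s))$. Lemma 1 reverses this after averaging $\phi$ and integrating in $s$.

**Lemma 1.** *Let $X_1,\dots,X_K$ be independent exponential variables with rates $r_i>0$. For every $\phi\in\mathcal C_K$ and every integer $p\ge1$,*

$$\int_0^\infty s^{p-1}E(\mathcal A^p\phi)(D(s))\,ds\le\int_0^\infty s^{p-1}\phi(m(s))\,ds.\tag{20}$$

**Proof.** For a function $w$ on $[0,\infty)$, write

$$[w]_0=w(0),\qquad [w]_p=\frac1{(p-1)!}\int_0^\infty s^{p-1}w(s)\,ds\quad(p\ge1).$$

If $w$ is continuously differentiable and decreases to zero exponentially, integration by parts gives

$$[-w']_p=[w]_{p-1}.\tag{21}$$

We prove $[E(\mathcal A^p\phi)(D)]_p\le[\phi(m)]_p$ for all $K,p\ge0$, by induction on $K+p$. For $K=0$ we have $\phi=0$. For $p=0$ both sides equal $\phi(0)$.

Let $K,p\ge1$, and put $q_i(s)=e^{-r_is}$, $r=\sum_ir_i$ and $\psi=\mathcal A^p\phi$. A function in $\mathcal C_K$ is bounded by a multiple of $(K-x)_+$, so all integrands below decay exponentially. Let $D_i$ and $m_i$ be the count and its mean with $X_i$ omitted.

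Put $w(s)=E\psi(D(s))$. This is affine in each $q_i$, and $q_i'=-r_iq_i$. Hence

$$-w'=\sum_ir_iq_i\,E[\psi(D_i)-\psi(D_i+1)]=\sum_ir_i\big(w-E\psi(D_i+1)\big).$$

By eq.(21),

$$r\,[E\psi(D)]_p=[E\psi(D)]_{p-1}+\sum_ir_i\,[E\psi(D_i+1)]_p.\tag{22}$$

Next, $m_i+1=m+q_i$ and $m'=\sum_ir_iq_i$. Convexity gives

$$\phi(m+q_i)\le(1-q_i)\phi(m)+q_i\phi(m+1).$$

Therefore

$$\sum_ir_i\big(\phi(m)-\phi(m_i+1)\big)\ge m'\big(\phi(m)-\phi(m+1)\big)=-\frac d{ds}(\mathcal A\phi)(m(s)).$$

By eq.(21) again,

$$r\,[\phi(m)]_p\ge[(\mathcal A\phi)(m)]_{p-1}+\sum_ir_i\,[\phi(m_i+1)]_p.\tag{23}$$

Apply the induction hypothesis to $\mathcal A\phi$ with $(K,p-1)$, and to $\phi(\cdot+1)\in\mathcal C_{K-1}$ with $(K-1,p)$. Each term on the right of eq.(23) is then at least the corresponding term of eq.(22). Dividing by $r$ finishes the induction. ∎

The next lemma uses the single-crossing comparison with exponential variables, a standard device of reliability theory [12].

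**Lemma 2.** *Let $X_1,\dots,X_K$ be independent, with $\Pr(X_i>s)=e^{-\Lambda_i(s)}$ for $s\ge0$. Assume that $\Lambda_i$ is finite and continuous, $\Lambda_i(0)=0$, and $\Lambda_i(s)/s$ is nondecreasing and not identically zero. Then eq.(20) holds for $\phi(x)=(k-x)_+$, for all $0<k<K$ and all integers $p\ge1$.*

**Proof.** The function $m$ rises continuously from 0 towards $K$. Choose $s_0>0$ with $m(s_0)=k$, and put $r_i=\Lambda_i(s_0)/s_0$.

Take independent exponential variables with those rates $r_i$ which are positive. Let $\tilde D$ and $\tilde m$ be their count and its mean. Since $\tilde m(s_0)=k$, there are more than $k$ of them. So Lemma 1 applies to them and to $\phi$.

Put $\psi=\mathcal A^p\phi$. Then $\psi(x)$ is nonincreasing and $\psi(x)+x$ is nondecreasing.

For $s\le s_0$ we have $\Lambda_i(s)\le r_is$. So $D(s)$ is stochastically smaller than $\tilde D(s)$, and both means are at most $k$. Hence

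$$E\psi(D)-\phi(m)=E[\psi(D)+D]-k\le E[\psi(\tilde D)+\tilde D]-k=E\psi(\tilde D)-\phi(\tilde m).$$

For $s\ge s_0$ we have $\Lambda_i(s)\ge r_is$. So $D(s)$ is stochastically larger than $\tilde D(s)$, and both means are at least $k$. Hence

$$E\psi(D)-\phi(m)=E\psi(D)\le E\psi(\tilde D)=E\psi(\tilde D)-\phi(\tilde m).$$

Multiply by $s^{p-1}$ and integrate. The integral of the right side is nonpositive by Lemma 1. ∎

**Proof of Theorem 2.** The second inequality of eq.(11) holds because $B^{(M)}$ is an adaptive operator of mean degree at most $M$.

By eq.(16), $J_j-J_\infty$ is the expected sum of the $(K-j)_+$ smallest of $z_1,\dots,z_K$. In particular, $J_j$ is nonincreasing. If $M\ge K$ or $\rho=0$, Theorem 1 gives $J_M^*=J_M$, and eq.(11) follows.

Assume $M<K$ and $\rho>0$. Put $k=K-M$ and $X_i=\sqrt{z_i}$ for $i\le K$. Then $\Lambda_i(s)=\Lambda(x_i(s))$, where

$$x_i(s)=\rho^{-1}\big(s^2/\lambda_i^2-1+\rho^2\big)_+^{1/2}.$$

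Both $x_i(s)/s$ and $\Lambda(x)/x$ are nondecreasing. Hence the $X_i$ satisfy the assumptions of Lemma 2.

The sum of the $l$ smallest $X_i^2$ is $\int_0^\infty2s(l-D(s))_+ds$. This and eq.(7) give

$$J_j-J_\infty=\int_0^\infty2s\,E(K-j-D(s))_+\,ds,\qquad J_M^*-J_\infty=\int_0^\infty2s\,(k-m(s))_+\,ds.\tag{24}$$

Let $\phi(x)=(k-x)_+$. Then $(\mathcal A^2\phi)(d)=E(k-d-V)_+$, where $V$ is the sum of two independent uniform variables on $[0,1]$. For an integer $d$, this equals $k-d-1$ if $d\le k-2$, equals $1/6$ if $d=k-1$, and vanishes if $d\ge k$. In all three cases,

$$(\mathcal A^2\phi)(d)=\frac{(k-d)_++4(k-1-d)_++(k-2-d)_+}6.\tag{25}$$

Eqs.(24), (25) and Lemma 2 with $p=2$ prove eq.(11).

We turn to the sharpness. Let $R=I$, $Q=0$ and $\rho=1$, so that $K=N$ and $J_\infty=0$. Multiply each $X_i$ by $N\sqrt{2/\pi}$. This multiplies the integrals in eq.(24) by $2N^2/\pi$.

The density of $|\eta|$ at zero is $\sqrt{2/\pi}$. So $m(s)\to s$, and the binomial variable $D(s)$ converges in distribution to a Poisson variable with mean $s$. For large $N$, the function $(k-m(s))_+$ vanishes for $s\ge k+1$. Dominated convergence gives

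$$\frac{2N^2}\pi J^*_{N-k}\to\int_0^k2s(k-s)\,ds=\frac{k^3}3.$$

Since $\int_0^\infty2s\,e^{-s}s^d/d!\;ds=2(d+1)$, Fatou's lemma gives, for $l\ge-1$,

$$\liminf_{N\to\infty}\frac{2N^2}\pi J_{N-l}\ge\sum_{0\le d<l}2(l-d)(d+1)=\frac{l(l+1)(l+2)}3=:c_l.$$

We have $(c_k+4c_{k-1}+c_{k-2})/6=k^3/3$. So eq.(11) forces each of the three rescaled terms on its left side to converge to its lower bound. This proves eq.(12) and the assertion on the ratio. ∎

**Proof of Corollary 1.** The difference $J_j-J_{j+1}$ is the expectation of the $(j+1)$-th largest score, and is zero for $j\ge K$. It is nonincreasing in $j$, so the sequence $J_j$ is convex. The left side of eq.(11) is therefore at least $J_{M+1}$, which gives eq.(13).

Eq.(14) follows from eq.(11), because $J_{M+1}$ and $J_{M+2}$ are at least $J_\infty$.

Finally, $\operatorname{tr}R-J_j$ is concave in $j$ and vanishes at $j=0$. Its value at $M+1$ is thus at most $1+1/M$ times its value at $M$. With eq.(13), this gives eq.(15). ∎

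**Remark.** Lemma 2 also improves the comparison of order statistics on which [7] rests. Let $X_i$ be as in Lemma 2, and let $X_i'$ have the same marginal distributions with arbitrary dependence. Let $k<K$ and $p$ be positive integers.

The convex function $\mathcal A^p\phi$ vanishes at $k$ and equals $1/(p+1)!$ at $k-1$. So $\mathcal A^p\phi\ge\phi/(p+1)!$ at the integers. Lemma 2, followed by Jensen's inequality for the count of the $X_i'$, gives

$$E\sum_{j\le k}X_{(j)}^p\le(p+1)!\;E\sum_{j\le k}(X'_{(j)})^p,$$

where $(j)$ denotes the $j$-th smallest value. For moduli of zero-mean Gaussian variables, Theorem 1.2 of [7] has the constant $6(Cp)^p$ with an unspecified $C$. The constant $\Gamma(p+2)$ was known for $k=1$, by the work of Gordon, Litvak, Schütt and Werner [13].

## 6 Proof of Theorem 3

If $K<N$, then $J_{N-1}=J_\infty$, and eq.(16) proves the theorem. Assume $K=N$.

Let $\{e_i\}$ be the base of $B$, and put $y_i=\langle y,e_i\rangle$. At least one index is omitted for each observation. So eq.(16) with $\rho=1$ gives

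$$J[B]-J_\infty\ge E\min_iy_i^2.\tag{26}$$

Write the correlation matrix of $(y_i)$ as $CC^*$, where $C$ is lower triangular with positive diagonal entries $\sigma_i$. The eigenvalues of $C$ are the $\sigma_i$, and its singular values are the $\lambda_i$.

Given $y_1,\dots,y_{i-1}$, the variable $y_i$ is Gaussian with variance $\sigma_i^2$. Among Gaussian distributions with a given variance, the one with zero mean gives the largest probability to $[-s,s]$. Successive conditioning therefore gives, for $s>0$,

$$\Pr\big(\min_i|y_i|>s\big)\ge\exp\Big(-\sum_i\Lambda(s/\sigma_i)\Big).$$

The function $x\mapsto\Lambda(se^{-x})$ is convex, because $\Lambda$ is increasing and convex. By Weyl's theorem and Karamata's inequality,

$$\sum_i\Lambda(s/\sigma_i)\le\sum_i\Lambda(s/\lambda_i).$$

The scores $z_i$ are independent, so we obtain

$$\Pr\big(\min_iy_i^2>s^2\big)\ge\Pr\big(\min_iz_i>s^2\big).$$

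Integration gives $E\min_iy_i^2\ge E\min_iz_i=J_{N-1}-J_\infty$. With eq.(26), this proves the theorem. ∎

## 7 Conclusion

For independent zero-mean Gaussian signal and noise, we extended the relative K-L operator to ranges selected from an orthonormal base according to the data. We determined its existence condition and general form under a prescribed mean degree.

We proved an asymptotically sharp inequality between its error and the errors at constant degree. In particular, $M+1$ relative K-L components suffice against every adaptive operator of mean degree $M$. When the selection sees the whole observation and the degree never exceeds $M=N-1$, no extra component is needed. Whether the same holds for $2\le M\le N-2$ is not settled here.
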